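\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\title{Undercomplete Decomposition of Symmetric Tensors in Linear Time:
a Short Proof by Repeated Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T=\sum_{i=1}^r u_i^{\otimes 3}$, where $u_1,\dots,u_r\in\C^n$ are
linearly independent. Koiran and Saha showed that a randomized algorithm in
exact arithmetic can recover the $u_i$ to accuracy $\varepsilon$ from a noisy
copy of $T$ and a bound $B$ on its condition number. It needs only $O(n^3)$
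operations when $B$ and $1/\varepsilon$ are polynomial in $n$. We give a short
proof of their theorem by means of a simpler algorithm.
\begin{itemize}
\item The proof is self-contained. It calls on no diagonalisation or deflation
routine and on no perturbation theory for eigenvectors. Its one probabilistic
tool is a counting argument for affine functions on a grid.
\item The admissible noise grows from inverse quasi-polynomial to inverse
polynomial.
\item The number of $r\times r$ matrix products drops from
$O(\log^2(rB/\varepsilon))$ to $O(\log(rB)+\log\log(4/\varepsilon))$, apart
from $O(n^3)$ further operations.
\end{itemize}
The algorithm compresses two combinations of slices with a random matrix,
raises their quotient to a high power, and reads all the eigenvectors from one
LU factorization. A closed formula then gives each $u_i$.
\end{abstract}

\section{Introduction}

\subsection{Symmetric tensor decomposition}

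For $u\in\C^n$, let $u^{\otimes 3}$ be the $n\times n\times n$ array whose
entry $(i,j,k)$ is the product of coordinates $i$, $j$ and $k$ of $u$. This
paper is about symmetric tensors of the form
\begin{equation}\label{eq:decomp}
T=\sum_{i=1}^r u_i^{\otimes 3},\qquad
u_1,\dots,u_r\in\C^n\text{ linearly independent.}
\end{equation}
Following Koiran and Saha~\cite{KS24}, we call them
\emph{$r$-diagonalisable}. Here $1\le r\le n$, and the decomposition is said
to be \emph{undercomplete} (\emph{complete} if $r=n$). The tensor determines
the $u_i$ except for their order and for factors that are cube roots of
unity~\cite{Har70,LRA93}.

\subsection{Approximate undercomplete tensor decomposition}

Let $0<\varepsilon\le1$. An \emph{$\varepsilon$-approximate decomposition} of
$T$ is a list of linearly independent vectors $u'_1,\dots,u'_r$ such that
\[
\|u'_i-\omega_iu_{\pi(i)}\|\le\varepsilon\qquad(1\le i\le r)
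\]
for some permutation $\pi$ and some cube roots of unity $\omega_i$. The task
is to find such a list from a tensor $T'$ close to $T$ in Frobenius norm. We
do not require $T'$ to be symmetric.

\subsection{Results and Techniques}

\begin{definition}[Condition number~\cite{KS24}]
Write $U$ for the $r\times n$ matrix whose rows are the vectors
in~\eqref{eq:decomp}, and $U^\dagger$ for its Moore--Penrose inverse. Then
$\kappa(T)=\|U\|_F^2+\|U^\dagger\|_F^2$.
\end{definition}

\noindent\textbf{Model of Computation:} We keep the model of~\cite{KS24}.
Arithmetic operations and comparisons on real numbers are exact and have unit
cost~\cite{BSS89}, a complex number is a pair of reals, and complex cube roots
may be extracted. Random numbers are drawn from a finite grid. We write
$T_{MM}(r)=O(r^3)$ for the cost of a product of two $r\times r$ matrices. Any
multiplication algorithm may be used, including the stable ones
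of~\cite{KS24}.

\medskip
The main result of Koiran and Saha is the following.

\begin{theorem}[{\cite[Theorem 1.2]{KS24}}]\label{thm:KS}
There are constants $C,C_{CW}$ and a randomized algorithm with the following
property. Suppose that $T$ is $r$-diagonalisable, $B\ge\kappa(T)$, and
$\|T-T'\|_F<(nB)^{-C}r^{-C\log^4(rB/\varepsilon)}$. From
$(T',B,\varepsilon)$ the algorithm finds an $\varepsilon$-approximate
decomposition of $T$ with probability at least
\[
p_r=\Big(1-\frac{13}{r^2}\Big)^2
\Big(1-\frac{5}{4r}-\frac{1}{4C_{CW}^2r^{3/2}}\Big),
\]
using $O(n^3+T_{MM}(r)\log^2(rB/\varepsilon))$ operations.
\end{theorem}

They establish it for their Algorithm~10. We use a different algorithm and
prove a stronger statement, from which Theorem~\ref{thm:KS} is deduced in
Section~\ref{sec:compare}.

\begin{theorem}\label{thm:main}
There is a randomized algorithm with the following property. Suppose that $T$
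is $r$-diagonalisable, $B\ge\kappa(T)$, and
$\|T-T'\|_F\le\varepsilon(nB)^{-300}$. From $(T',B,\varepsilon)$ the algorithm
finds an $\varepsilon$-approximate decomposition of $T$ with probability at
least $1-\frac{1}{nB}$, using
\[
O\Big(n^3+T_{MM}(r)\big(\log(rB)+\log\log(4/\varepsilon)\big)\Big)
\]
operations.
\end{theorem}

The rank $r$ is not part of the input. The exponent $300$ comes from crude
estimates chosen to be easy to check. With any subcubic matrix multiplication,
the cost is $O(n^3)$ whenever $B$ and $\log(1/\varepsilon)$ are polynomial
in~$n$.

The proof in~\cite{KS24} is the only earlier proof of Theorem~\ref{thm:KS}
that we know. It finds an approximately orthonormal basis of the span of the
$u_i$ with the deflation routine of Banks, Garza-Vargas, Kulkarni and
Srivastava~\cite{BGKS}. It then simulates the algorithm for the complete
case~\cite{KS22} on a tensor that is too expensive to write down. The analysis
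of the complete case rests in turn on the diagonalisation algorithm
of~\cite{BGKS}, on the Carbery--Wright inequality and on the multivariate
Markov inequality. None of these results is used here.

Both algorithms descend from Jennrich's simultaneous
diagonalisation~\cite{Har70,LRA93}. That method was already known to withstand
inverse polynomial noise in polynomial time~\cite{GVX14,BCMV14}; those
analyses use perturbation bounds for eigenvectors and do not give linear time.
In exact arithmetic one can also approach the eigenproblem through the
characteristic polynomial and fast root finding~\cite{PC99,Col26}. The routine
of Section~\ref{sec:eig} needs neither.

Our proof does depend on the exact arithmetic in which Theorem~\ref{thm:KS} is
stated. It forms matrix powers of exponentially large condition number, and we
make no claim about rounding errors. In particular it does not replace the
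finite precision results of~\cite{KS22,BGKS}. The smoothed analysis
in~\cite{KS24} is a separate result about $\kappa(T)$, which we do not revisit.

\subsubsection{Outline of the Algorithm}

The \emph{slices} of $T$ are the matrices $T_k=(T_{ijk})_{i,j}$. For
$x\in\C^n$ put $T^{(x)}=\sum_kx_kT_k$. On a noiseless input the algorithm runs
as follows.
\begin{enumerate}
\item[(i)] Draw two vectors $a,b$ and an $n\times r$ matrix $G$ at random. Form
$M=(G^\top T^{(b)}G)^{-1}G^\top T^{(a)}G$.
\item[(ii)] Compute a high power $X=M^N$ by repeated squaring, and factor
$X^2=LR$ with $L$ lower and $R$ upper triangular.
\item[(iii)] For each column $y$ of $GXR^{-1}$, set $z=T^{(b)}y$ and output
\begin{equation}\label{eq:formula}
z\big/\big((y^\top z)(b^\top z)\big)^{1/3}.
\end{equation}
\end{enumerate}

\subsubsection{The algorithm in more detail}

\textbf{Compression.} Let $W=UG$. Then $M=W^{-1}\Lambda W$, where $\Lambda$ is
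diagonal with entries $u_i^\top a/u_i^\top b$. This only requires $W$ to be
invertible, so the span of the $u_i$ is never computed. Random compression is
standard~\cite{HMT11}. The same matrix $G$ also makes pivoting unnecessary in
step~(ii), as the random multipliers of~\cite{PQY15} do.

\medskip\noindent
\textbf{Eigenvectors.} The $k$-th column of $XR^{-1}=X^{-1}L$ lies in
\[
M^N\operatorname{span}(e_1,\dots,e_k)\ \cap\
M^{-N}\operatorname{span}(e_k,\dots,e_r).
\]
Order the eigenvalues by decreasing modulus. The first space is close to the
span of eigenvectors $1,\dots,k$, and the second to the span of eigenvectors
$k,\dots,r$. The column is therefore nearly parallel to eigenvector~$k$.

The ideas behind this step are classical. Triangular factorization of high
powers, and its acceleration by squaring, go back to Rutishauser and
Bauer~\cite{RB55}; see also~\cite{Wil65}. Kuptsov and Parlitz~\cite{KP12}
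intersect a forward and a backward family of subspaces by an LU factorization
to compute covariant Lyapunov vectors. Our Lemma~\ref{lem:cone}, which handles
convergence and noise together, is an invariant cone estimate like those used
for the noisy power method~\cite{HP14}. We separate the moduli of the
eigenvalues by a random shift; Malajovich and Zubelli~\cite{MZ01} use a random
conformal map for the same purpose in Graeffe's iteration.

\medskip\noindent
\textbf{Scaling factors.} An exact eigenvector $v$ of $M$ gives a vector
$y=Gv$ with $Uy=ce_k$ for some $c\ne0$. If $\beta=u_k^\top b$, then
\[
z=c\beta\,u_k,\qquad y^\top z=c^2\beta,\qquad b^\top z=c\beta^2 .
\]
Hence $(y^\top z)(b^\top z)=(c\beta)^3$, and~\eqref{eq:formula} equals $u_k$
up to a cube root of unity. This identity replaces the trace computations
of~\cite{KS22,KS24}. The tensor is needed only to form $T^{(a)}$ and
$T^{(b)}$, so no change of basis on it has to be performed or simulated.

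\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:eig} treats the
eigenvector computation, which is deterministic and does not involve tensors.
Section~\ref{sec:tensor} presents the decomposition algorithm and proves
Theorems~\ref{thm:main} and~\ref{thm:KS}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Norms and Condition Numbers}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the
operator norm of a matrix, and $A^\top$ is the transpose without conjugation.
Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, and
$[r]=\{1,\dots,r\}$. We use three textbook facts.
\begin{itemize}
\item Weyl's inequality: $|\sigma_i(A+E)-\sigma_i(A)|\le\|E\|$.
\item If all leading principal submatrices of $A\in\C^{r\times r}$ are
invertible, then Gaussian elimination without pivoting gives $A=LR$ in
$O(r^3)$ operations, with $L$ lower and $R$ upper triangular, both invertible.
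\item The number of positive eigenvalues of a Hermitian $n\times n$ matrix can
be found in $O(n^3)$ operations, by completing squares and applying
Sylvester's law of inertia.
\end{itemize}
If $\kappa(T)\le B$, then
\begin{equation}\label{eq:U}
UU^\dagger=I_r,\qquad\|U\|\le\sqrt B,\qquad\|U^\dagger\|\le\sqrt B,
\qquad B\ge2 .
\end{equation}
The last inequality holds because
$\kappa(T)=\sum_i(\sigma_i(U)^2+\sigma_i(U)^{-2})$.

\subsection{Linear Combinations of Slices}

From~\eqref{eq:decomp} we get $T^{(x)}=\sum_i(u_i^\top x)u_iu_i^\top$, that is,
\begin{equation}\label{eq:slices}
T^{(x)}=U^\top D_xU,\qquad D_x=\diag(u_1^\top x,\dots,u_r^\top x).
\end{equation}
By the Cauchy--Schwarz inequality, $\Delta_x=T'^{(x)}-T^{(x)}$ satisfies
\begin{equation}\label{eq:noise}
\|\Delta_x\|\le\|x\|\,\|T-T'\|_F .
\end{equation}

\section{Eigenvector Recovery by Repeated Squaring}\label{sec:eig}

Throughout this section $Q\ge2$, $0<\theta<Q^{-2}$ and
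$\gamma=1-\frac{1}{2Q^2}$. For $J\subseteq[r]$, let $W_J$ be the submatrix of
$W$ with rows and columns in $J$.

\begin{definition}\label{def:regular}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ and $W\in\C^{r\times r}$. The
pair $(\Lambda,W)$ is \emph{$Q$-regular} if:
\begin{enumerate}
\item[(R1)] $|\lambda_1|\le Q$, $|\lambda_r|\ge1/Q$, and
$|\lambda_j|-|\lambda_{j+1}|\ge1/Q$ for $1\le j<r$;
\item[(R2)] $\|W\|\le Q$, and $W_J$ is invertible with $\|W_J^{-1}\|\le Q$ for
every $J$ of the form $\{1,\dots,k\}$ or $\{k,\dots,r\}$, $k\in[r]$.
\end{enumerate}
\end{definition}

\begin{algo}[Eigenvectors from one LU factorization]\label{alg:eig}
\leavevmode\\
\textbf{Input:} a matrix $M\in\C^{r\times r}$ and the parameters $Q,\theta$.
\begin{enumerate}
\item Let $N$ be the least power of two with $\gamma^N\le\theta^2$. Compute
$X=M^N$ by squaring $\gamma$ and $M$ in step.
\item Factor $X^2=LR$ by Gaussian elimination without pivoting.
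\item Output the columns $v_1,\dots,v_r$ of $XR^{-1}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:eig}
Algorithm~\ref{alg:eig} uses
$O(r^3+T_{MM}(r)(\log Q+\log\log\frac1\theta))$ operations. Suppose that
$M=W^{-1}(\Lambda+E)W$, where $(\Lambda,W)$ is $Q$-regular and
$\|E\|\le\frac{\theta}{8Q}$. Then the factorization in Step~2 exists, and for
each $k$ the vector $Wv_k$ is a nonzero multiple of $e_k+f$, for some vector
$f$ with $f_k=0$ and $\|f\|\le4\theta$.
\end{theorem}

Put $H=\Lambda+E$. This matrix is invertible, since $\|E\|<|\lambda_r|$. For
$1\le j<r$, split a nonzero $x\in\C^r$ into its first $j$ coordinates
$x_{\le j}$ and the remaining ones $x_{>j}$, and set
\[
\rho_j(x)=\frac{\|x_{>j}\|}{\|x_{\le j}\|}\in[0,\infty].
\]
We shall use the next lemma once as stated and once in contrapositive form.

\begin{lemma}\label{lem:cone}
Under the hypotheses of Theorem~\ref{thm:eig}, if $\rho_j(x)\le1/\theta$ then
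$\rho_j(H^Nx)\le\theta$.
\end{lemma}

\begin{proof}
Suppose that $\rho_j(x)\le s$ with $\theta\le s\le1/\theta$, and scale $x$ so
that $\|x_{\le j}\|=1$. Then $\|x\|\le1+s\le2\min(1,s)/\theta$, so
$\|Ex\|\le\min(1,s)/(4Q)$. Let $m=|\lambda_j|-\frac1{4Q}$, which lies in
$(0,Q]$. By~(R1),
\[
\|(Hx)_{\le j}\|\ge m,\qquad
\|(Hx)_{>j}\|\le s\Big(|\lambda_{j+1}|+\frac1{4Q}\Big)
\le s\Big(m-\frac1{2Q}\Big)\le\gamma sm .
\]
Thus $\rho_j(Hx)\le\gamma s$. Starting from $s=1/\theta$, induction gives
$\rho_j(H^tx)\le\max(\theta,\gamma^t/\theta)$ for all $t\ge0$. Take $t=N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Let $x\ne0$ and $w=WXx$. Then $w=H^NWx\ne0$ and $H^Nw=WX^2x$. We claim that
for $1\le j<r$,
\begin{align}
x_{>j}=0\quad&\Longrightarrow\quad\rho_j(w)\le\theta,\label{eq:fwd}\\
(X^2x)_{\le j}=0\quad&\Longrightarrow\quad\rho_j(w)>1/\theta.\label{eq:bwd}
\end{align}
If $x_{>j}=0$, then (R2) with $J=\{1,\dots,j\}$ gives
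$\|(Wx)_{\le j}\|\ge\|x\|/Q$, while $\|Wx\|\le Q\|x\|$. Hence
$\rho_j(Wx)\le Q^2<1/\theta$, and Lemma~\ref{lem:cone} gives~\eqref{eq:fwd}.
If $(X^2x)_{\le j}=0$, the same reasoning for the nonzero vector $X^2x$ and
$J=\{j+1,\dots,r\}$ gives $\rho_j(H^Nw)\ge Q^{-2}>\theta$. The contrapositive
of Lemma~\ref{lem:cone} gives~\eqref{eq:bwd}.

The two conclusions exclude each other, so no nonzero $x$ satisfies both
hypotheses. This means that the leading $j\times j$ submatrix of $X^2$ is
invertible for $j<r$. As $X^2$ is invertible too, Step~2 succeeds.

Now take $x=R^{-1}e_k$, so that $w=Wv_k$. The coordinates of $x$ after the
$k$-th vanish, and so do those of $X^2x=Le_k$ before the $k$-th.
Apply~\eqref{eq:fwd} with $j=k$ and~\eqref{eq:bwd} with $j=k-1$. We get
\[
\|w_{>k}\|\le\theta\|w\|,\qquad\|w_{\le k-1}\|\le\theta\|w\|,
\]
the first bound being trivial for $k=r$ and the second for $k=1$. Therefore
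$\|w-w_ke_k\|\le2\theta\|w\|$, and $|w_k|\ge\|w\|/2$ because $\theta<1/4$. The
vector $f=w/w_k-e_k$ is as required.

\textbf{Running Time:} Since $\gamma\le e^{-1/(2Q^2)}$, we have
$N\le8Q^2\ln(1/\theta)$. There are $\log_2N+1$ matrix squarings, and the rest
of the work costs $O(r^3)$.
\end{proof}

\section{Undercomplete Tensor Decomposition}\label{sec:tensor}

\subsection{Robust Linear Time Algorithm}

Assume the hypotheses of Theorem~\ref{thm:main}. Let $K$ be the least power of
two with $K\ge4n^3B$, and set
\[
\cS=\Big\{\frac1K,\frac2K,\dots,1\Big\},\qquad Q=K^5,\qquad
\theta=\varepsilon Q^{-8}.
\]
Since $B\ge2$, we have $8\le K\le8n^3B\le(nB)^4$. Hence
\begin{equation}\label{eq:delta}
Q\ge2^{15},\qquad\delta:=\|T-T'\|_F\le\varepsilon Q^{-15}=\theta Q^{-7}.
\end{equation}
For now $r$ is given to the algorithm; Section~\ref{sec:finish} shows how to
compute it. The algorithm stops with failure if it meets a division by zero.

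\begin{algo}[Undercomplete decomposition]\label{alg:main}
\leavevmode\\
\textbf{Input:} the tensor $T'$, the parameters $B,\varepsilon$ and the rank
$r$.
\begin{enumerate}
\item Draw $b,a_0\in\cS^n$, $(\zeta_1,\zeta_2)\in\cS^2$ and
$G\in\cS^{n\times r}$ uniformly and independently. Set
$\zeta=\zeta_1+\mathrm{i}\zeta_2$ and $a=a_0+\zeta b$.
\item Compute $M=(G^\top T'^{(b)}G)^{-1}\,G^\top T'^{(a)}G$.
\item Run Algorithm~\ref{alg:eig} on $(M,Q,\theta)$ to obtain $v_1,\dots,v_r$.
\item For each $k\in[r]$, compute $y=Gv_k$, $z=T'^{(b)}y$ and
$\tau=(y^\top z)(b^\top z)$. Output $u'_k=z/\tau^{1/3}$, for any choice of the
cube root.
\end{enumerate}
\end{algo}

The analysis has two parts. Section~\ref{sec:error} shows that the output is
correct when the random choices satisfy certain conditions, and
Section~\ref{sec:prob} shows that they usually do. Both use the notation
\[
\beta_i=u_i^\top b,\qquad\lambda_i=\frac{u_i^\top a}{\beta_i},\qquad
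\Lambda=\diag(\lambda_i)=D_b^{-1}D_a,\qquad W=UG,\qquad V=GW^{-1}.
\]

\subsubsection{Error Analysis}\label{sec:error}

\begin{definition}[Input Conditions]\label{def:input}
The triple $(a,b,G)$ satisfies the \emph{input conditions} if, for some
numbering of the $u_i$, all $|\beta_i|$ are at least $1/Q$, the pair
$(\Lambda,W)$ is $Q$-regular, and $\|V\|\le Q$.
\end{definition}

\begin{theorem}\label{thm:error}
If the input conditions hold, then Algorithm~\ref{alg:main} outputs an
$\varepsilon$-approximate decomposition of $T$.
\end{theorem}

\begin{proof}
We have $UV=I_r$ and $G=VW$. Each of $a$, $b$, $U$, $V$, $D_b$, $D_b^{-1}$ and
$\Lambda$ has norm at most $Q$. By~\eqref{eq:noise}, $\Delta_a$ and $\Delta_b$
have norm at most $Q\delta$.

\medskip\noindent\underline{\textbf{Steps 2 and 3:}}
For $x\in\{a,b\}$, equation~\eqref{eq:slices} gives
\[
G^\top T'^{(x)}G=W^\top(D_x+F_x)W,\qquad F_x=V^\top\Delta_xV,\qquad
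\|F_x\|\le Q^3\delta\le\frac1{2Q}.
\]
So $D_b+F_b$ has an inverse of norm at most $2Q$, and $M$ is well defined.
Since $D_a=D_b\Lambda$,
\[
WMW^{-1}=(D_b+F_b)^{-1}(D_a+F_a)=\Lambda+E,\qquad
E=(D_b+F_b)^{-1}(F_a-F_b\Lambda).
\]
By~\eqref{eq:delta}, $\|E\|\le4Q^5\delta\le\theta/(8Q)$, and
Theorem~\ref{thm:eig} applies.

\medskip\noindent\underline{\textbf{Step 4:}}
Fix $k$. The vector $y=VWv_k$ is a nonzero multiple of $V(e_k+f)$, where
$f_k=0$ and $\|f\|\le4\theta$. Multiplying $y$ by $c\ne0$ multiplies $z$ by
$c$ and $\tau$ by $c^3$, which does not change the three possible values of
$u'_k$. We may therefore assume that $y=V(e_k+f)$. Then $\|y\|\le2Q$ and
$Uy=e_k+f$; in particular $y^\top u_k=1$. By~\eqref{eq:slices},
\[
z=U^\top D_b(e_k+f)+\Delta_by=\beta_k(u_k+d),\qquad
d=\frac{U^\top D_bf+\Delta_by}{\beta_k},
\]
and $\|d\|\le Q(4Q^2\theta+2Q^2\delta)\le5Q^3\theta$. It follows that
\[
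\tau=\beta_k^3\,(1+y^\top d)\Big(1+\frac{b^\top d}{\beta_k}\Big)
=:\beta_k^3(1+\xi).
\]
Both $|y^\top d|$ and $|b^\top d/\beta_k|$ are at most $5Q^5\theta\le1$, so
$|\xi|\le15Q^5\theta\le1/2$.

Let $\phi=(1+\xi)^{-1/3}$, with the principal branch. On the disc
$|\xi|\le1/2$ its derivative has modulus at most $2^{4/3}/3<1$, so
$|\phi-1|\le|\xi|$. The output is $u'_k=\omega_k\phi\,(u_k+d)$ for a cube root
of unity $\omega_k$, and
\[
\|u'_k-\omega_ku_k\|\le|\xi|\,\|u_k\|+2\|d\|\le25Q^6\theta
\le\frac{\varepsilon}{Q}.
\]
Finally, the matrix with rows $u'_k/\omega_k$ differs from $U$ in norm by at
most $\sqrt r/Q<1/\sqrt B\le\sigma_r(U)$. It therefore has rank $r$, and the
$u'_k$ are linearly independent.
\end{proof}

\subsubsection{Probability Analysis of the Input Conditions}\label{sec:prob}

\begin{lemma}\label{lem:grid}
Let $v\in\C^m$ be nonzero, let $c\in\C$, and let $x$ be uniform in $\cS^m$.
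Except with probability at most $1/K$,
\begin{equation}\label{eq:grid}
|v^\top x+c|\ge\frac{\|v\|}{2K\sqrt m}.
\end{equation}
In particular, let $h\in\C^r$ be nonzero and let $x$ be uniform in $\cS^n$.
Except with probability at most $1/K$,
\begin{equation}\label{eq:gridU}
|h^\top Ux|\ge K^{-3/2}\|h\|.
\end{equation}
\end{lemma}

\begin{proof}
Choose $l$ with $|v_l|\ge\|v\|/\sqrt m$, and fix all coordinates of $x$ but
$x_l$. The $K$ possible values of $v^\top x+c$ are at least $|v_l|/K$ apart,
so at most one of them has modulus less than $|v_l|/(2K)$. This
proves~\eqref{eq:grid}. For~\eqref{eq:gridU}, take $v=U^\top h$ and $c=0$.
Then $\|v\|\ge\|h\|/\sqrt B$ by~\eqref{eq:U}, and $2\sqrt{nB}\le\sqrt K$.
\end{proof}

\begin{theorem}\label{thm:prob}
The input conditions hold with probability at least $1-\frac1{nB}$.
\end{theorem}

\begin{proof}
We reveal $b$, $a_0$, $\zeta$ and $G$ in this order and apply
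Lemma~\ref{lem:grid} several times at each stage. We assume that no
application fails, and count them at the end. Write
$\mu_i=u_i^\top a_0/\beta_i$, so that $\lambda_i=\mu_i+\zeta$. Note that
$|\beta_i|$ and $|u_i^\top a_0|$ never exceed $\sqrt{nB}\le\sqrt K/2$.

\medskip\noindent\underline{\textbf{Choice of $b$:}}
By~\eqref{eq:gridU} with $h=e_i$, we have $|\beta_i|\ge K^{-3/2}\ge1/Q$ for
each $i$. Consequently $|\lambda_i|\le K^2/2+\sqrt2\le K^2$.

\medskip\noindent\underline{\textbf{Choice of $a_0$:}}
For $i<j$ we have $\mu_i-\mu_j=h^\top Ua_0$, where
$h=e_i/\beta_i-e_j/\beta_j$ has norm at least $2\sqrt2/\sqrt K$.
By~\eqref{eq:gridU}, $|\mu_i-\mu_j|\ge2\sqrt2\,K^{-2}$.

\medskip\noindent\underline{\textbf{Choice of $\zeta$:}}
For $i<j$, the difference
\[
|\lambda_i|^2-|\lambda_j|^2
=2\zeta_1\operatorname{Re}(\mu_i-\mu_j)
+2\zeta_2\operatorname{Im}(\mu_i-\mu_j)+|\mu_i|^2-|\mu_j|^2
\]
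is affine in $(\zeta_1,\zeta_2)$, with a coefficient vector of norm
$2|\mu_i-\mu_j|$. By~\eqref{eq:grid} its absolute value is at least $2K^{-3}$.
Dividing by $|\lambda_i|+|\lambda_j|\le2K^2$ shows that $|\lambda_i|$ and
$|\lambda_j|$ differ by at least $K^{-5}=1/Q$. Moreover~\eqref{eq:grid} with
$v=(1,\mathrm{i})$ and $c=\mu_i$ gives $|\lambda_i|\ge1/(2K)$ for each $i$.
Number the $u_i$ by decreasing $|\lambda_i|$. Then (R1) holds, and the
numbering does not depend on $G$.

\medskip\noindent\underline{\textbf{Choice of $G$:}}
We bound the inverses row by row, as in~\cite{SST06}. Let $g_1,\dots,g_r$ be
the columns of $G$, let $J$ be one of the sets in (R2), and let $j\in J$.
Condition on all columns but $g_j$. There is a unit vector $h$ supported on
$J$ with $h^\top Ug_l=0$ for all $l\in J\setminus\{j\}$, since these are
$|J|-1$ linear equations in $|J|$ unknowns. By~\eqref{eq:gridU},
$|h^\top Ug_j|\ge K^{-3/2}$. The restriction of $h^\top/(h^\top Ug_j)$ to $J$
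then has norm at most $K^{3/2}$, and its product with $W_J$ is the unit row
vector of index $j$. As $j$ ranges over $J$, these restrictions form the rows
of an inverse of $W_J$. Thus $\|W_J^{-1}\|\le\sqrt r\,K^{3/2}\le K^2$. Since
$\|G\|\le n$, we also have $\|W\|\le n\sqrt B\le Q$ and $\|V\|\le nK^2\le Q$.

\medskip
All the input conditions now hold. The four stages apply the lemma at most
\[
r+\binom r2+\Big(\binom r2+r\Big)+r(r+1)=2r^2+2r\le4n^2
\]
times. The failure probability is therefore at most $4n^2/K\le1/(nB)$.
\end{proof}

\subsubsection{Finishing the proof of Theorem~\ref{thm:main}}
\label{sec:finish}

\underline{\textbf{Finding the rank:}}
Draw $b$ first, put $A=T'^{(b)}$, and let $\hat r$ be the number of singular
values of $A$ greater than $Q^{-4}$. This is the number of positive
eigenvalues of $AA^*-Q^{-8}I_n$, so it can be computed in $O(n^3)$ operations.
Then run Algorithm~\ref{alg:main} with this $b$ and with $\hat r$ in place of
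$r$, or stop if $\hat r=0$.

The matrix $T^{(b)}$ has rank at most $r$, and $\|\Delta_b\|\le Q\delta<Q^{-4}$.
By Weyl's inequality, $\hat r\le r$ in all cases. Suppose that all $|\beta_i|$
are at least $1/Q$. The identity $(U^\dagger)^\top T^{(b)}U^\dagger=D_b$ gives
$\sigma_r(T^{(b)})\ge1/(QB)\ge Q^{-2}$. Hence
$\sigma_r(A)\ge Q^{-2}-Q\delta>Q^{-4}$ and $\hat r=r$. The rank is thus
correct for every $b$ allowed by the input conditions. By
Theorems~\ref{thm:error} and~\ref{thm:prob}, the algorithm succeeds with
probability at least $1-1/(nB)$.

\medskip\noindent\underline{\textbf{Complexity Analysis:}}
Since $\hat r\le r$, the following bounds hold for every outcome of the random
choices.
\begin{enumerate}
\item Finding $K$ by doubling takes $O(\log(nB))$ operations. Step~1 draws
$O(nr)$ grid points.\footnote{This amounts to
$O(nr\log(nB))=O(n^3+r^2\log^2B)$ random bits. The bound of
Theorem~\ref{thm:KS} therefore holds even if each bit is charged separately.}
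\item Step~2 forms two combinations of slices, a constant number of matrix
products and one inverse, in $O(n^3)$ operations.
\item Step~3 costs $O(r^3+T_{MM}(r)(\log(nB)+\log\log(4/\varepsilon)))$ by
Theorem~\ref{thm:eig}.
\item Step~4 costs $O(n^2)$ for each $k$.
\end{enumerate}
Finally, $\log(nB)=\log(rB)+\log(n/r)$, and
$T_{MM}(r)\log(n/r)=O(r^3\cdot n/r)=O(n^3)$. This proves
Theorem~\ref{thm:main}.\qed

\subsection{Deduction of Theorem~\ref{thm:KS}}\label{sec:compare}

The operation count of Theorem~\ref{thm:main} is within that of
Theorem~\ref{thm:KS}. For $r\ge2$ and $C\ge300$ we have
$r^{C\log^4(rB/\varepsilon)}\ge1/\varepsilon$, so the noise allowed in
Theorem~\ref{thm:KS} is allowed in Theorem~\ref{thm:main}. It remains to
compare the probabilities.
\begin{itemize}
\item For $r\ge3$ we have $(1-13/r^2)^2\le1$, and therefore
$p_r\le1-\frac5{4r}<1-\frac1{nB}$ for every value of $C_{CW}$.
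\item For $r=1$ we have $p_1<0$, and there is nothing to prove.
\item For $r=2$ the first factor of $p_2$ is the square of the negative number
$-9/4$, and $p_2$ exceeds $1$ when $C_{CW}$ is large. We take any $C_{CW}$ for
which $p_2<1$. That probability is reached by running our algorithm with a
sufficiently large constant multiple of $B$ in place of $B$. Since $nB\ge2$,
this changes only $C$ and the constant in the operation count.\qed
\end{itemize}

\end{document}
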